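# On the Projection Gap in Reconstruction from Many Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bec, Le Corre and Garivier showed that Kullback–Leibler (KL) is the only smooth $f$-divergence for which moment matching always gives the best approximation within the associated family. We ask what becomes of the relative gap between the two when the target, a positive $C^1$ density $p$ on an interval, is fixed and the number of polynomial moments grows. Outside the KL case, the gap tends to zero if and only if one more moment removes a vanishing fraction of the best error. It therefore persists whenever $f'(p)$ is analytic, and we express its size through the harmonic measure seen from the dominant singularities. We then determine the smallest asymptotic gap that any procedure can guarantee from $m$ additional moments. It is the squared maximal correlation between the past and the future of an explicit stationary sequence, and a two-step method of moments attains it.

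## 1 Introduction

### 1.1 Moment matching and best approximation

A distribution known through $k$ moments is commonly reconstructed by minimizing an $f$-divergence to a reference measure. The result, called the *moment matcher*, belongs to a $k$-dimensional $f$-exponential family. For KL, it is also the member of that family closest to the unknown distribution (Csiszár, 1975).

Bec et al. (2026) proved that this property characterizes KL among $C^2$ $f$-divergences. To measure its failure they introduced the *relative projection gap*, the fraction of the error of the moment matcher that the best approximation would remove. They evaluated the failure numerically on $[-1,1]$, with $6$ and $10$ polynomial moments.

Their theorem fixes the moment functions and lets the distribution vary. In applications the distribution is fixed, and moments are added until the error is acceptable. Does the gap then close by itself? If not, how large does it remain, and can a few more moments remove it?

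### 1.2 Reconstruction from a growing number of moments

For KL, Barron and Sheu (1991) bounded the reconstruction error by the error of polynomial approximation of the log-density. Convergence for other entropies was studied by Lewis (1988), Borwein and Lewis (1991), Teboulle and Vajda (1993), and Borwein and Huang (1994). These works establish convergence and, in some cases, rates. They do not determine the projection gap, which is a ratio of two errors of the same order. We borrow from Barron and Sheu the idea of localizing the problem by comparing the uniform and $L^2$ norms of polynomials.

### 1.3 Linear sampling problems

The linear analogue of our question is the recovery of a vector in one subspace from its inner products with another. There, the worst-case loss is governed by the angle between the subspaces (Adcock et al., 2013), and it is minimized by least squares weighted with the inverse Gram matrix (Berger et al., 2019). The same weighting underlies the two-step generalized method of moments of Hansen (1982). We use these ideas in Theorem 6. What we add there is the treatment of the nonlinear problem, the limiting value of the angle, and a lower bound for arbitrary procedures along a fixed target.

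### 1.4 Contributions and organisation

To our knowledge, the following are the first results on the projection gap for a growing number of moments.

- We give a necessary and sufficient condition for the gap to vanish (Theorem 3). For an algebraic endpoint singularity, we find its exact $1/k$ asymptotics (Proposition 7).
- We relate the size of the gap to the complex singularities of $f'(p)$, whatever their nature (Theorem 4).
- We find the sharp asymptotic gap attainable with $m$ additional moments (Theorem 6). It tends to zero as $m\to\infty$.

Section 2 states the theorems and Section 3 discusses their consequences. Section 4 contains the proofs, and Section 5 gives examples in closed form. Appendix A proves Proposition 7.

## 2 Formal setting and notation

Let $\mathcal X=[-1,1]$, and let $\lambda(dx)=\xi(x)\,dx$ be a probability measure with $\inf\xi>0$. We write $\nu(v)=\int v\,d\nu$, and $\mathcal P_k$ for the real polynomials of degree at most $k$. The generator $f$ is $C^2$ on $(0,\infty)$ with $f''>0$, normalized by $f(1)=f'(1)=0$ and $f''(1)=1$, and
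$$D_f(p\lambda,q\lambda)=\int q\,f(p/q)\,d\lambda .$$
Put $I=f'((0,\infty))$, $\phi=(f')^{-1}$ and $\nu_v=\phi(v)\lambda$. The $f$-exponential family of degree $k$ is
$$\mathcal E_k=\{\nu_Q:\ Q\in\mathcal P_k,\ Q\in I\ \text{a.e.},\ \nu_Q(1)=1\}.$$

### 2.1 The projection gap

**Definition 1.** A *target* is a probability measure $\mu=p\lambda$ such that $p\in C^1(\mathcal X)$, $p>0$, and $g=f'(p)$ is not a polynomial.

The last condition only excludes the measures that belong to some $\mathcal E_k$. The moment matcher $\nu_k^{\rm MM}$ is the element of $\mathcal E_k$ that agrees with $\mu$ on $\mathcal P_k$. It is unique because $\phi$ is increasing, and it exists for large $k$ by Lemma 8.

**Definition 2.** For $\mu\notin\mathcal E_k$ and $\nu\in\mathcal E_k$, the best error and the relative gap are
$$d_k=\inf_{\nu'\in\mathcal E_k}D_f(\mu,\nu'),\qquad \delta_k(\mu,\nu)=1-\frac{d_k}{D_f(\mu,\nu)} .$$
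We abbreviate $\delta_k=\delta_k(\mu,\nu_k^{\rm MM})$.

This $\delta_k$ is the quantity computed in Section 5.3 of Bec et al. (2026). Our results involve the function
$$w=\frac1{p\,f''(p)},$$
which appears as an auxiliary weight in their proof. It is constant exactly when $f$ agrees, on the range of $p$, with a multiple of $t\ln t$ plus an affine function.

Let $\ell_n$ be the coefficients of $g$ in the orthonormal polynomials of $\lambda$.

**Theorem 3.** *Let $\mu$ be a target. If $w$ is constant, then $\delta_k\to0$. Otherwise,*
$$\delta_k\to0\iff \frac{d_{k+1}}{d_k}\to1\iff \ell_{k+1}^2=o\Big(\sum_{n>k}\ell_n^2\Big).$$

### 2.2 Singularities and harmonic measure

Let $\sigma$ be the uniform probability on the unit circle $\mathbb T$. We identify a function $v$ on $\mathcal X$ with the function $v(\operatorname{Re}z)$ on $\mathbb T$. Its Fourier coefficients $\hat v(j)$ are then real and even in $j$.

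The map $x(\zeta)=(\zeta+\zeta^{-1})/2$ sends the open unit disc onto $(\mathbb C\cup\{\infty\})\setminus\mathcal X$. The harmonic measure of $\mathcal X$ seen from $x(\zeta)$ is
$$\omega_{x(\zeta)}(v)=\int_{\mathbb T}v\,\frac{1-|\zeta|^2}{|z-\zeta|^2}\,d\sigma(z).$$
In particular, $\omega_\infty$ is the arcsine law. For $x\in\mathcal X$, let $\omega_x$ be the Dirac mass at $x$. Define
$$J(x)=1-\frac{\exp\omega_x(\ln w)}{\omega_x(w)} .$$
The fraction is the ratio of a geometric mean to an arithmetic mean. Thus $J=0$ on $\mathcal X$, and $J>0$ off $\mathcal X$ unless $w$ is constant. Moreover $J(\bar x)=J(x)$.

Write $g=\sum c_nT_n$ in Chebyshev polynomials, and let $r=\limsup|c_n|^{1/n}$. Bernstein's theorem distinguishes three cases, in each of which we define a set $\Sigma$.

- If $r=1$, then $g$ is not analytic on $\mathcal X$. We set $\Sigma=\mathcal X$.
- If $0<r<1$, then $g$ extends holomorphically inside the ellipse $\{x(\zeta):|\zeta|=r\}$. We let $\Sigma$ be the nonempty compact set of its singular points on this ellipse.
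- If $r=0$, then $g$ is entire. We set $\Sigma=\{\infty\}$.

**Theorem 4.** *For every target,*
$$\liminf_{k\to\infty}\delta_k\le\max_\Sigma J,\qquad \limsup_{k\to\infty}\delta_k\ge\min_\Sigma J. \tag{1}$$
*If $c_{n+1}/c_n\to\zeta\in(-1,1)$, then $\delta_k\to J(x(\zeta))$.*

Suppose that $w$ is not constant and that $\delta_k$ converges. By (1), the limit is positive if and only if $g$ is analytic. It equals $J(x_0)$ whenever $\Sigma=\{x_0,\bar x_0\}$, whether $x_0$ is a pole, a branch point or an essential singularity.

### 2.3 Additional moments

**Definition 5.** A *rule with $m$ additional moments* is any sequence of maps $\mathcal R_k:\mathbb R^{k+m+1}\to\mathcal E_k$. We write $\mathcal R_k(\mu)$ for the value at $(\mu(x^j))_{0\le j\le k+m}$.

No regularity is required of these maps. The *two-step rule* first computes $\nu_n^{\rm MM}$, where $n=k+m$. It then returns a minimizer $\hat\nu_{k,m}$ over $\mathcal E_k$ of
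$$L(\nu)=\sup\{|\nu(H)-\mu(H)|:\ H\in\mathcal P_n,\ \nu_n^{\rm MM}(H^2)\le1\}.$$
Thus $L^2$ is the quadratic form in the moment residuals given by the inverse Gram matrix of $\nu_n^{\rm MM}$. For $m=0$, this rule is moment matching.

For Laurent polynomials $A,B$ with real coefficients, put
$$[A,B]=\int_{\mathbb T}A\bar B\,w\,d\sigma=\sum_{i,j}\hat w(i-j)A_iB_j,$$
and define
$$\rho_m(w)=\sup\Big\{[A,B]:\ A=\sum_{i\le0}A_iz^i,\ \ B=\sum_{j>m}B_jz^j,\ \ [A,A]=[B,B]=1\Big\}. \tag{2}$$
This number depends continuously on the positive function $w$, for the uniform norm.

**Theorem 6.** *Let $m\ge0$.*

*(i) For every target, $\hat\nu_{k,m}$ exists for large $k$, and*
$$\limsup_{k\to\infty}\delta_k(\mu,\hat\nu_{k,m})\le\rho_m(w)^2 .$$

*(ii) For every rule with $m$ additional moments, the targets for which $g$ is entire and*
$$\limsup_{k\to\infty}\delta_k(\mu,\mathcal R_k(\mu))\ge\rho_m(w)^2$$
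*are dense among all targets, for the uniform norm on densities.*

In particular, no way of using the first $k$ moments has a better asymptotic guarantee than moment matching.

## 3 Connections and implications

### 3.1 Past and future of a stationary sequence

Let $(X_j)$ be a stationary Gaussian sequence with spectral density $w(\cos\theta)$. Then $\rho_m(w)$ is the maximal correlation between $(X_j)_{j\le0}$ and $(X_j)_{j>m}$, studied by Helson and Szegő (1960) and Helson and Sarason (1967). KL corresponds to white noise.

In (2), subtracting an element of $\mathcal P_m$ from $w$ does not change $[A,B]$. The Cauchy–Schwarz inequality therefore gives
$$\rho_m(w)\le\inf_{Q\in\mathcal P_m}\|1-Q/w\|_\infty . \tag{3}$$
Hence $\rho_m(w)\to0$, at a geometric rate if $w$ is analytic. For a given target, the best error can thus be approached within a factor $1+\epsilon$ using a number of additional moments that does not grow with $k$. Taking monomials in (2) also shows that $\rho_m(w)=0$ exactly when $w\in\mathcal P_m$.

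This yields another characterization of KL, on a single space with a single reference measure: *KL is the only divergence in our class for which some rule with a fixed number of additional moments has a vanishing gap at every target.* Indeed, suppose that $tf''(t)$ is not constant. Choose $p$ constant on a subinterval, with a range large enough that $w$ is not constant. Then $w$ is not a polynomial, so $\rho_m(w)>0$, and Theorem 6(ii) applies near $p$.

### 3.2 The relaxed projection inequality

Bec et al. (2026) ask whether the projection inequality can survive with a multiplicative constant. We do not address the version that is uniform in the target. For a fixed target, Theorem 6 gives the sharp asymptotic constant:
$$D_f(\mu,\nu)\ge\big(1-\rho_0(w)^2-o(1)\big)\,D_f(\mu,\nu_k^{\rm MM})\qquad\text{for all }\nu\in\mathcal E_k .$$
By (3), $1-\rho_0(w)^2\ge4\kappa/(1+\kappa)^2$, where $\kappa=\max w/\min w$.

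When $g$ has an algebraic singularity at the endpoint $1$, the constant can be replaced by $1-O(1/k)$.

**Proposition 7.** *Assume that $f\in C^4$, $p\in C^2$, and $\ell_n\sim Cn^{-\beta}$ with $C\ne0$. Put $\tilde w=w/w(1)$. Then*
$$\lim_{k\to\infty}k\,\delta_k=\frac{2\beta-1}{2\pi}\int_{-1}^1\frac{\tilde w-1-\ln\tilde w}{(1-x)\sqrt{1-x^2}}\,dx .$$

## 4 Proofs of Theorems 3, 4 and 6

We first show that the moment matcher and the best approximation behave like orthogonal projections of $g$ for two different weights, whose ratio is $w$ (Lemma 8). Szegő's asymptotics then compare these projections in high degree (Lemma 9). Steps 1–2 lead to Theorem 3, Step 3 to Theorem 4, and Steps 4–6 to Theorem 6.

**Notation.** A *weight* is a positive continuous function $u$ on $\mathcal X$. It defines the inner product $\langle v,v'\rangle_u=\lambda(uvv')$, whose norm $\|\cdot\|_u$ is equivalent to the norm $\|\cdot\|$ of $L^2(\lambda)$. Let $\pi_n^u$ be its orthonormal polynomials, with positive leading coefficients, and let $\Pi_k^u$ be the orthogonal projection onto $\mathcal P_k$. Set
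$$e_k^u=g-\Pi_k^ug,\qquad c_n^u=\langle g,\pi_n^u\rangle_u .$$
The two weights of interest are
$$a=\phi'(g)=\frac1{f''(p)},\qquad b=\frac{a^2}{p}=wa .$$
We put $E_k=\|e_k^a\|_a$ and $G_k=\|e_k^a-e_k^b\|_b$. The sequence $E_k$ is positive and nonincreasing, and $\|e_k^u\|\asymp E_k$ for every weight $u$. Constants $c,C$ never depend on $k$.

Let $\epsilon_k(v)$ be the uniform distance from $v$ to $\mathcal P_k$. By Jackson's theorem, $\epsilon_k(v)=o(k^{-j})$ for $v\in C^j$. Thus $E_k\le C\epsilon_k(g)=o(1/k)$.

Since $\inf\xi>0$, expansion in Legendre polynomials gives $\|Q\|_\infty\le Ck\|Q\|$ for $Q\in\mathcal P_k$ and $k\ge1$. Consequently,
$$\|g-Q\|_\infty\le Ck\big(\epsilon_k(g)+\|g-Q\|_a\big)\qquad(Q\in\mathcal P_k). \tag{4}$$

The second derivative of $q\mapsto qf(p/q)$ is $p^2f''(p/q)/q^3$. Hence, as $v,v'\to g$ uniformly, Taylor's formula gives
$$\phi(v')-\phi(v)=(1+o(1))\,a\,(v'-v),\qquad 2D_f(\nu_v,\nu_{v'})=(1+o(1))\|v-v'\|_b^2, \tag{5}$$
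where the first relation is uniform on $\mathcal X$. By (4), for each fixed $K$, the relations (5) hold with $v=g$ and $v'=Q$ uniformly over
$$\mathcal B_k(K)=\{Q\in\mathcal P_k:\ \|Q-\Pi_k^ag\|_a\le KE_k\}$$
as $k\to\infty$.

**Lemma 8 (Linearization).** *The moment matcher exists for large $k$, and*
$$2D_f(\mu,\nu_k^{\rm MM})=(1+o(1))\|e_k^a\|_b^2,\qquad 2d_k=(1+o(1))\|e_k^b\|_b^2 .$$
*Hence*
$$\delta_k=1-\frac{\|e_k^b\|_b^2}{\|e_k^a\|_b^2}+o(1)=\frac{G_k^2}{\|e_k^a\|_b^2}+o(1). \tag{6}$$
*If $f\in C^4$ and $p\in C^2$, each $o(1)$ can be replaced by $o(1/k)$.*

*Proof.* For $H\in\mathcal P_k$ with $\|H\|_a\le KE_k$, relation (5) and $\langle e_k^a,H\rangle_a=0$ give
$$\int\big(\phi(\Pi_k^ag+H)-p\big)H\,d\lambda=\|H\|_a^2+o(E_k)\|H\|_a . \tag{7}$$
Let $\Phi$ be a primitive of $\phi$. By (7), for large $k$, the function $H\mapsto\lambda(\Phi(\Pi_k^ag+H)-pH)$ has a positive radial derivative on the sphere $\|H\|_a=E_k$. It therefore has a critical point inside this sphere, and this point defines the moment matcher. There, (7) forces $\|H\|_a=o(E_k)$. The first estimate now follows from (5).

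We next record a normalization device. For $Q\in\mathcal B_k(K)$ and constants $|t|\le E_k$, relation (5) gives
$$\nu_{Q+t}(1)-1=t\lambda(a)-\langle g-Q,1\rangle_a+o(E_k).$$
By the intermediate value theorem,
$$\langle g-Q,1\rangle_a=o(E_k)\ \Longrightarrow\ \nu_{Q+t}\in\mathcal E_k\ \text{ for some constant }t=o(E_k). \tag{8}$$
This applies to $Q=\Pi_k^bg$, because $\langle e_k^b,1\rangle_a=\langle e_k^b,1/w\rangle_b=O(\epsilon_k(1/w)E_k)$. The upper estimate for $d_k$ follows.

For the lower estimate, note that $qf(p/q)$ increases as $q$ moves away from $p$. Together with its Taylor expansion, this gives
$$\phi(Q)f\big(p/\phi(Q)\big)\ge c\min\{(g-Q)^2,1\}\ge\frac{c\,(g-Q)^2}{\max\{1,\|g-Q\|_\infty^2\}} .$$
We integrate and use (4). For large $k$ and every $\nu_Q\in\mathcal E_k$,
$$D_f(\mu,\nu_Q)\ge c\min\{\|g-Q\|_a^2,\ k^{-2}\}.$$
Since $d_k=O(E_k^2)=o(k^{-2})$, the infimum defining $d_k$ may be restricted to some $\mathcal B_k(K)$. On that set, (5) gives the lower estimate.

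Formula (6) follows, because $\|e_k^a\|_b^2=\|e_k^b\|_b^2+G_k^2$. In the smoother case, the errors in (5) are $O(\|g-Q\|_\infty)=O(k\epsilon_k(g))=o(1/k)$, and $\epsilon_k(1/w)=o(k^{-2})$. The same argument gives the last assertion. ∎

The measure $u\lambda$ is the image under $z\mapsto\operatorname{Re}z$ of $F_u\sigma$, where $F_u=\pi u\,\xi\,|\operatorname{Im}z|$. Both $F_u$ and $\ln F_u$ are integrable. Let $S_u=\sum_{l\ge0}s_l^uz^l$ be the outer function with $|S_u|^2=F_u$ on $\mathbb T$ and $S_u(0)>0$. Its coefficients are real. The outer function $S=S_b/S_a=\sum s_lz^l$ satisfies
$$|S|^2=w\ \text{ on }\mathbb T,\qquad |S(\zeta)|^2=\exp\omega_{x(\zeta)}(\ln w)\ \text{ for }|\zeta|<1. \tag{9}$$

The next lemma is a form of the classical asymptotics of Szegő (1975, Chapter XII). We include the short proof.

**Lemma 9.** *Fix weights $u,u'$, a bounded function $v$, and integers $i,j$ and $l\ge0$. As $n\to\infty$:*

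*(a) $\langle v\pi_{n+i}^u,\pi_{n+j}^u\rangle_u\to\hat v(i-j)$;*

*(b) $\langle T_{n+l},\pi_n^u\rangle_u\to s_l^u/\sqrt2$;*

*(c) $\langle\pi_{n+l}^u,\pi_n^{u'}\rangle_{u'}$ tends to the $l$-th Taylor coefficient of $S_{u'}/S_u$.*

*Proof.* For $n\ge1$, let $\Psi_n=\sqrt2\operatorname{Re}(z^n/\overline{S_u})$. This function is invariant under $z\mapsto\bar z$, so it is a function on $\mathcal X$. Since $\Psi_nF_u=\sqrt2\operatorname{Re}(z^nS_u)$, it is $u$-orthogonal to $\mathcal P_{n-1}$, and $\langle\Psi_n,T_{n+l}\rangle_u=s_l^u/\sqrt2$. In particular $\langle\Psi_n,\pi_n^u\rangle_u>0$. By the Riemann–Lebesgue lemma,
$$\|\Psi_n\|_u^2=1+\operatorname{Re}\int z^{2n}S_u/\overline{S_u}\,d\sigma\to1 .$$

As $S_u$ is outer, for every $\epsilon>0$ there is a real polynomial $\psi$ with $\|\psi S_u-1\|_{L^2(\sigma)}<\epsilon$. For $n\ge\deg\psi$, the function $\sqrt2\operatorname{Re}(z^n\bar\psi)$ belongs to $\mathcal P_n$ and lies within $\sqrt2\,\epsilon$ of $\Psi_n$ for $\|\cdot\|_u$. Together, these facts give $\|\pi_n^u-\Psi_n\|_u\to0$, which proves (b).

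For (a) and (c), replace each orthonormal polynomial by the corresponding $\Psi$, and use $2\operatorname{Re}X\operatorname{Re}Y=\operatorname{Re}(X\bar Y)+\operatorname{Re}(XY)$. The first term integrates to the stated limit. The integral of the second tends to zero by the Riemann–Lebesgue lemma. ∎

### 4.1 When the gap vanishes

**Step 1 (Changing the weight).** *For any weights $u,u'$, there is $C$ such that for all $k,j\ge0$,*
$$\|e_k^u-e_k^{u'}\|\le C\big(\|e_k^u-e_{k+j}^u\|+\epsilon_j(u'/u)E_k\big).$$

*Proof.* Let $Q=e_k^u-e_k^{u'}\in\mathcal P_k$ and $v=u'/u$. Let $v_j\in\mathcal P_j$ be a best uniform approximation of $v$. Since $v_jQ\in\mathcal P_{k+j}$,
$$\|Q\|_{u'}^2=\langle e_k^u,vQ\rangle_u=\langle e_k^u-e_{k+j}^u,vQ\rangle_u+\langle e_{k+j}^u,(v-v_j)Q\rangle_u .$$
The Cauchy–Schwarz inequality concludes. ∎

**Step 2 (A converse).** *If $w$ is not constant, then $\|e_k^a-e_{k+1}^a\|\le C(G_k+G_{k+1})$ for large $k$.*

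*Proof.* Choose $j\ge1$ with $\hat w(j)\ne0$, and let $Q=\pi_{k+1-j}^a\in\mathcal P_k$. We have $e_k^a-e_{k+1}^a=c_{k+1}^a\pi_{k+1}^a$, so Lemma 9(a) gives
$$c_{k+1}^a\big(\hat w(j)+o(1)\big)=\langle e_k^a-e_{k+1}^a,Q\rangle_b=\langle e_k^a-e_k^b,Q\rangle_b-\langle e_{k+1}^a-e_{k+1}^b,Q\rangle_b .$$
The right-hand side is $O(G_k+G_{k+1})$. ∎

*Proof of Theorem 3.* By (6), $\delta_k\to0$ if and only if $G_k=o(E_k)$. If $w$ is constant, then $G_k=0$. Otherwise, consider the condition
$$\|e_k^u-e_{k+1}^u\|=o(E_k). \tag{10}$$
It implies $\|e_k^u-e_{k+j}^u\|=o(E_k)$ for each $j$. Letting $k\to\infty$ and then $j\to\infty$ in Step 1, we obtain $\|e_k^u-e_k^{u'}\|=o(E_k)$ for every weight $u'$. Hence (10) does not depend on $u$, and it implies $G_k=o(E_k)$. Conversely, $G_k=o(E_k)$ implies (10) for $u=a$, by Step 2.

For $u=b$, Lemma 8 shows that (10) means $d_{k+1}/d_k\to1$. For $u\equiv1$, it is the stated condition on $(\ell_n)$. ∎

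### 4.2 The size of the gap

**Step 3 (Two quadratic forms).** *Assume $r<1$, and let $u\in\{a,b\}$. Then*
$$\|e_{n-1}^u\|_b^2=\sum_{i,j\ge0}M_n^u(i,j)\,c_{n+i}c_{n+j}, \tag{11}$$
*where the $M_n^u(i,j)$ are uniformly bounded and have limits $M^u(i,j)$ as $n\to\infty$. For $|\zeta|<1$, the sums $\mathcal M^u(\zeta)=\sum M^u(i,j)\zeta^i\bar\zeta^j$ are positive, and*
$$\mathcal M^b(\zeta)=\big(1-J(x(\zeta))\big)\,\mathcal M^a(\zeta). \tag{12}$$

*Proof.* Take
$$M_n^u(i,j)=\big\langle(1-\Pi_{n-1}^u)T_{n+i},\,(1-\Pi_{n-1}^u)T_{n+j}\big\rangle_b .$$
Formula (11) and the uniform bound follow from $\|T_n\|_\infty=1$. Moreover,
$$(1-\Pi_{n-1}^u)T_{n+i}=\sum_{l=0}^i\langle T_{n+i},\pi_{n+l}^u\rangle_u\,\pi_{n+l}^u .$$
With $v=b/u$, Lemma 9(a) and (b) give
$$M^u(i,j)=\frac12\sum_{l=0}^i\sum_{l'=0}^j s_{i-l}^us_{j-l'}^u\,\hat v(l-l').$$
Summing the series, we find
$$\mathcal M^u(\zeta)=\frac{|S_u(\zeta)|^2}{2}\int\frac{v\,d\sigma}{|z-\zeta|^2}=\frac{|S_u(\zeta)|^2\,\omega_{x(\zeta)}(v)}{2(1-|\zeta|^2)} .$$
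Here $v=w$ for $u=a$, and $v=1$ for $u=b$. So (12) follows from (9). ∎

The coefficients $c_n$ may be very irregular, so we shall average (11) over $n$. The averaging weights come from a classical device: multiplying Taylor coefficients by an entire function of minimal exponential type creates no new singularity (see Bieberbach, 1955).

**Lemma 10.** *Let $U(z)=\sum\gamma_nz^n$ have real coefficients and radius of convergence $1$, and let $\Gamma\subset\mathbb T$ be its set of singular points. There is a positive nondecreasing sequence $(h_n)$ such that $h_{n+1}/h_n\to1$, $\sum h_n^2\gamma_n^2=\infty$, and the function $V(z)=\sum h_n\gamma_nz^n$, $|z|<1$, is bounded near each point of $\mathbb T\setminus\Gamma$.*

*Proof.* Since $\limsup|\gamma_n|^{1/n}=1$, there are increasing sequences of positive integers $n_j,l_j$ with $|\gamma_{n_j}|\ge e^{-l_j}$ and $l_j/n_j\to0$. Set
$$h(t)=1+\sum_j(et/n_j)^{l_j}=\sum_l\eta_lt^l,\qquad h_n=h(n).$$
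Then $h_{n_j}|\gamma_{n_j}|\ge1$, so the series of squares diverges. As $l_j!\,\eta_{l_j}\le(el_j/n_j)^{l_j}$, we have
$$\sum_l\eta_l\,l!\,\epsilon^{-l}<\infty\qquad\text{for every }\epsilon>0. \tag{13}$$
Since $t^l\le l!\,\epsilon^{-l}e^{\epsilon t}$, it follows that $\ln h(t)=o(t)$ as $t\to+\infty$. The function $\ln h$ is nonnegative, and convex in $\ln t$. Hence $th'(t)/h(t)\le\ln h(et)=o(t)$, and $h_{n+1}/h_n\to1$.

Finally, for $\operatorname{Re}t<0$,
$$V(e^t)=\sum_l\eta_l\,\frac{d^l}{dt^l}U(e^t).$$
Near a regular point of $U$, Cauchy's estimates bound the $l$-th derivative by $C\,l!\,\epsilon^{-l}$ for some $\epsilon>0$. So $V$ is bounded there, by (13). ∎

*Proof of Theorem 4.* Suppose first that $c_{n+1}/c_n\to\zeta\in(-1,1)$. Dominated convergence in (11) gives $\|e_{n-1}^u\|_b^2/c_n^2\to\mathcal M^u(\zeta)$. By (6) and (12), $\delta_k\to J(x(\zeta))$. We now prove (1).

*Case 1: $r=1$.* Suppose that $\limsup_kE_{k+j}/E_k<1$ for some $j$. Then $E_k$ decays geometrically. Since $\|\Pi_{k+1}^ag-\Pi_k^ag\|_\infty\le CkE_k$, so does $\epsilon_k(g)$. As $|c_{k+1}|\le2\epsilon_k(g)$, this contradicts $r=1$.

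Now $\|e_k^a-e_{k+j}^a\|_a^2=E_k^2-E_{k+j}^2$, so Step 1 gives $\liminf_kG_k/E_k\le C\epsilon_j(w)$ for every $j$. Hence $\liminf\delta_k=0$, which proves (1).

*Case 2: $r=0$.* Here $E_k^{1/k}\to0$, so $E_{k+1}/E_k\to0$ along a subsequence. Along it, $e_k^a/E_k=\pm\pi_{k+1}^a+o(1)$ in $L^2(\lambda)$. The $b$-distance from $\pi_{k+1}^a$ to $\mathcal P_k$ is $\langle\pi_{k+1}^a,\pi_{k+1}^b\rangle_b$. By Lemma 9(a) and (c),
$$\|e_k^a\|_b^2/E_k^2\to\omega_\infty(w),\qquad \|e_k^b\|_b^2/E_k^2\to s_0^2=\exp\omega_\infty(\ln w).$$
Thus $J(\infty)$ is a limit point of $(\delta_k)$, which proves (1).

*Case 3: $0<r<1$.* Apply Lemma 10 with $\gamma_n=c_nr^{-n}$. For $r<|\zeta|<1/r$,
$$2g(x(\zeta))=U(r/\zeta)+U(r\zeta).$$
Near the circle $|\zeta|=r$, the last term is holomorphic and the map $x$ is conformal. Since $\Sigma$ is invariant under conjugation, $z\in\Gamma$ if and only if $x(rz)\in\Sigma$.

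For $(1+r)/2\le R<1$, put
$$\chi_n=h_n(R/r)^n,\qquad v_n=\chi_nc_n,\qquad N_R=\sum_nv_n^2 .$$
As $R\uparrow1$, we have $N_R\to\infty$, while each $\chi_n$ stays bounded. Along some sequence $R\uparrow1$, the probability measures $N_R^{-1}|V(Rz)|^2\sigma(dz)$ converge weakly to a probability measure $\Lambda$. By Lemma 10, $\Lambda$ is carried by $\Gamma$.

Any fixed finite set of indices $n$ is negligible after division by $N_R$. Parseval's identity therefore gives, for fixed $i,j$,
$$N_R^{-1}\sum_{n\ge1}v_{n+i}v_{n+j}\to\int z^{i-j}\,d\Lambda .$$
By (11),
$$\frac1{N_R}\sum_{n\ge1}\chi_n^2\|e_{n-1}^u\|_b^2=\sum_{i,j\ge0}\Big(\frac rR\Big)^{i+j}\frac1{N_R}\sum_{n\ge1}\frac{h_n^2\,M_n^u(i,j)}{h_{n+i}h_{n+j}}\,v_{n+i}v_{n+j}.$$
The fraction in the inner sum is uniformly bounded and tends to $M^u(i,j)$ as $n\to\infty$. Moreover $\sum_n|v_{n+i}v_{n+j}|\le N_R$. Dominated convergence in $(i,j)$ yields
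$$\frac1{N_R}\sum_{n\ge1}\chi_n^2\|e_{n-1}^u\|_b^2\to\int\mathcal M^u(rz)\,\Lambda(dz),\qquad u\in\{a,b\}. \tag{14}$$

Let $t<\liminf\delta_k$. By (6), $\|e_k^b\|_b^2\le(1-t)\|e_k^a\|_b^2$ for all large $k$. Combining this with (14) and (12), we get
$$\int\big(J(x(rz))-t\big)\,\mathcal M^a(rz)\,\Lambda(dz)\ge0 .$$
Hence $t\le\max_\Sigma J$. For $t>\limsup\delta_k$, the inequalities are reversed and give $t\ge\min_\Sigma J$. ∎

### 4.3 Additional moments

Let $\mathcal N_n$ be the $a$-orthogonal complement of $\mathcal P_n$ in $L^2(\lambda)$, and set
$$\rho_{k,m}=\sup\{\langle Q,y\rangle_b:\ Q\in\mathcal P_k,\ y\in\mathcal N_{k+m},\ \|Q\|_b=\|y\|_b=1\}.$$

**Step 4 (The limiting angle).** *We have $\limsup_k\rho_{k,m}\le\rho_m(w)$.*

*Proof.* For continuous $v$, let $W_k(v)$ be the operator on $\ell^2(\mathbb Z)$ with entries $\langle v\pi_{k+i}^a,\pi_{k+j}^a\rangle_a$ for $i,j\ge-k$, and zero elsewhere. Its norm is at most $\|v\|_\infty$. By Lemma 9(a), it converges entrywise to $W(v)=(\hat v(i-j))$.

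If $v$ is a polynomial, all these matrices vanish for $|i-j|>\deg v$. Approximating $w$ uniformly by polynomials, we obtain two facts:

- $W_k(w)\to W(w)$ strongly;
- the block $\{i\le0\}\times\{j>m\}$ of $W_k(w)$ converges in norm to the same block of $W(w)$, which is compact.

Take pairs $(Q,y)$ that are extremal for $\rho_{k,m}$ up to $o(1)$. Let $A^k,B^k$ be their coefficients in the basis $(\pi_{k+i}^a)_i$. These sequences are bounded in $\ell^2$. Along a subsequence realizing the upper limit, they converge weakly to some $A,B$. The second fact gives $\rho_{k,m}\to[A,B]$. By the first fact and the Cauchy–Schwarz inequality,
$$[A,A]=\lim\langle W_k(w)A,A^k\rangle\le\lim\langle W_k(w)A,A\rangle^{1/2}=[A,A]^{1/2}.$$
So $[A,A]\le1$, and likewise $[B,B]\le1$. Since finitely supported sequences are dense, $[A,B]\le\rho_m(w)$. ∎

**Step 5 (The two-step rule).** *For large $k$, $\hat\nu_{k,m}$ exists, and $\delta_k(\mu,\hat\nu_{k,m})\le\rho_{k,m}^2+o(1)$.*

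*Proof.* Put $n=k+m$. Let $\Pi$ be the $b$-orthogonal projection onto $w^{-1}\mathcal P_n$. Its kernel is $\mathcal N_n$. We have
$$\langle Q-g,H\rangle_a=\langle Q-g,H/w\rangle_b,\qquad \mu(H^2)=\|H/w\|_b^2 .$$
The density of $\nu_n^{\rm MM}$ tends uniformly to $p$. Hence (5) gives, uniformly on $\mathcal B_k(K)$,
$$L(\nu_Q)=\|\Pi(g-Q)\|_b+o(E_k). \tag{15}$$
In particular $L(\nu_k^{\rm MM})\le CE_k$.

Let $\nu_Q\in\mathcal E_k$ with $Q\notin\mathcal B_k(K)$. Let $H$ be the positive multiple of $Q-\Pi_k^ag$ with $\|H\|_a=KE_k$. Since $\phi$ is increasing, $\nu_Q(H)-\mu(H)$ is at least the left-hand side of (7). Hence $L(\nu_Q)\ge cKE_k$ for large $k$, with $c$ independent of $K$. For $K$ large enough, the minimization therefore takes place over a compact subset of $\mathcal B_k(K)$. So a minimizer $\nu_{\hat Q}$ exists, and every minimizer has $\hat Q\in\mathcal B_k(K)$.

Testing against $Q/w$ shows that $\|\Pi Q\|_b\ge c\|Q\|_b$ on $\mathcal P_k$. Thus $\|\Pi(g-Q)\|_b$ has a unique minimizer $Q^\circ\in\mathcal P_k$, and $\|Q^\circ-\Pi_k^ag\|=O(E_k)$. Write
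$$g-Q^\circ=y+y',\qquad y\in\mathcal N_n,\quad y'=\Pi(g-Q^\circ).$$
The normal equations say that $y'$ is $b$-orthogonal to $\mathcal P_k$. Hence
$$\langle g-Q^\circ,1\rangle_a=\langle y',1/w\rangle_b=o(E_k).$$
By (8), $\nu_{Q^\circ+t}\in\mathcal E_k$ for some $t=o(E_k)$. Comparing $\nu_{\hat Q}$ with this competitor in (15), we get
$$\|y'\|_b^2+\|\Pi(\hat Q-Q^\circ)\|_b^2=\|\Pi(g-\hat Q)\|_b^2\le\|y'\|_b^2+o(E_k^2).$$
So $\|\hat Q-Q^\circ\|=o(E_k)$. By (5) and Lemma 8,
$$\delta_k(\mu,\hat\nu_{k,m})=\frac{\|\Pi_k^b(g-Q^\circ)\|_b^2}{\|g-Q^\circ\|_b^2}+o(1)=\frac{\|\Pi_k^by\|_b^2}{\|y\|_b^2+\|y'\|_b^2}+o(1)\le\rho_{k,m}^2+o(1).\qquad∎$$

Let $\mathcal G$ be the set of continuous functions $v:\mathcal X\to I$ with $\nu_v(1)=1$. For $v\in\mathcal G$, let $w_v$ be the function $w$ attached to the density $\phi(v)$.

**Step 6 (A perturbation that the rule cannot see).** *Fix a rule with $m$ additional moments, a polynomial $g_0\in\mathcal G$, and $\epsilon>0$. For every large $k$, there are polynomials $g_1\in\mathcal G$, arbitrarily close to $g_0$ locally uniformly on $\mathbb C$, with the following properties:*

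- *$\nu_{g_1}$ and $\nu_{g_0}$ agree on $\mathcal P_{k+m}$;*
- *if $v\in\mathcal G$ is uniformly close enough to $g_1$, and $\nu_v$ agrees with $\nu_{g_1}$ on $\mathcal P_{k+m}$, then $v\notin\mathcal P_k$ and $\delta_k(\nu_v,\mathcal R_k(\nu_v))>\rho_m(w_v)^2-\epsilon$.*

*Proof.* Let $a,b,w$ be the weights attached to $g_0$. Relation (5) and Lemma 9 apply to them. Take $A,B$ nearly extremal in (2). Let $Q$ and $y$ be the polynomials $\sum A_i\pi_{k+i}^a$ and $\sum B_j\pi_{k+j}^a$, normalized for $\|\cdot\|_b$. For large $k$, we have $g_0,Q\in\mathcal P_k$, $Q\in\mathcal N_0$ and $y\in\mathcal N_{k+m}$. By Lemma 9(a), $\tau=\langle Q,y\rangle_b$ satisfies $\tau^2>\rho_m(w)^2-\epsilon$.

Consider the equations
$$\int\big(\phi(g_0+ty+H)-\phi(g_0)\big)\pi_j^a\,d\lambda=0\qquad(0\le j\le k+m),$$
with unknown $H\in\mathcal P_{k+m}$. At $(t,H)=(0,0)$, their derivative in $H$ is invertible and their derivative in $t$ is zero. The implicit function theorem gives a solution $H_t=o(t)$. Put $v_t=g_0+ty+H_t\in\mathcal G$. For $t\neq0$, we have $v_t\notin\mathcal P_k$.

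Since $Q\in\mathcal N_0$, the same argument with a constant correction gives $\tilde v_t=g_0+t\tau Q+o(t)\in\mathcal G\cap\mathcal P_k$. By (5),
$$2D_f(\nu_{v_t},\nu_{\tilde v_t})=(1-\tau^2)t^2+o(t^2).$$

The output $\nu=\mathcal R_k(\nu_{v_t})$ does not depend on $t$. If $\nu=\nu_{g_0}$, then $2D_f(\nu_{v_t},\nu)=t^2+o(t^2)$. Otherwise, Fatou's lemma shows that $D_f(\nu_{v_t},\nu)$ stays bounded away from zero as $t\to0$. In both cases, for small $t\ne0$, the inequality
$$1-\frac{D_f(\nu_v,\nu_{\tilde v_t})}{D_f(\nu_v,\nu)}>\rho_m(w_v)^2-\epsilon$$
holds at $v=v_t$. It persists for $v$ near $v_t$, because the numerator and the right-hand side are continuous in $v$, and the denominator is lower semicontinuous. The numerator bounds $d_k$ from above, so $g_1=v_t$ has the required properties. ∎

*Proof of Theorem 6.* Part (i) follows from Steps 4 and 5.

For (ii), start from any target. The exponent $g_0$ of its moment matcher of high degree is a polynomial in $\mathcal G$, as close as desired to $g$. Apply Step 6 repeatedly, with $\epsilon=1/j$ and degrees $k_1<k_2<\cdots$, to obtain polynomials $g_1,g_2,\dots$.

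Choose the increments so small that $(g_j)$ converges locally uniformly on $\mathbb C$, and that its limit $v$ lies in a prescribed neighbourhood of $g_0$ and in all the neighbourhoods provided by Step 6. Then $v\in\mathcal G$ is entire.

All steps after the $j$-th preserve the moments of order at most $k_j+m$. Hence, for every $j$, we have $v\notin\mathcal P_{k_j}$ and
$$\delta_{k_j}(\nu_v,\mathcal R_{k_j}(\nu_v))>\rho_m(w_v)^2-1/j .$$
So $\nu_v$ is a target with the required property. ∎

## 5 Explicit examples

In this section $\lambda$ is uniform. For the $\alpha$-divergences, $f''(t)=t^{\alpha-2}$, so that $w=p^{1-\alpha}$.

### 5.1 Reverse KL and an affine density

Let $\alpha=0$ and $0<t<1$, and take
$$p(x)=1-\frac{2t}{1+t^2}\,x=\frac{|z-t|^2}{1+t^2}.$$
For $n\ge1$, the Chebyshev coefficients of $g=1-1/p$ are proportional to $t^n$. Under $\omega_{x(t)}$, the function $|z-t|^2$ has arithmetic mean $1-t^2$ and geometric mean $(1-t^2)^2$. Theorem 4 gives
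$$\delta_k\to t^2 .$$
Every limit in $(0,1)$ thus occurs for an affine density. For instance, $p(x)=1-4x/5$ gives $1/4$. Here $w=p\in\mathcal P_1$, so $\rho_1(w)=0$. By Theorem 6, a single additional moment makes the gap vanish in the limit.

### 5.2 Pearson $\chi^2$ and entire densities

Let $\alpha=2$, so that $g=p-1$ and $w=1/p$. Take $p\propto e^{tx}$ with $t>0$. For $n\ge1$, the coefficients $c_n$ are proportional to the modified Bessel functions $I_n(t)$, so $c_{n+1}/c_n\to0$. Hence
$$\delta_k\to1-\frac1{I_0(t)} .$$

The bimodal density used by Bec et al. (2026) is also entire. By Case 2 in the proof of Theorem 4, its Pearson gap has the positive limit point $J(\infty)$. The relative discrepancy they observe with ten moments therefore does not tend to zero as moments are added.

### 5.3 A small loss of smoothness

Keep $\alpha=2$, and take $p\propto e^{tx}+\epsilon(1-x)^{5/2}$ with any $\epsilon>0$. For the Legendre polynomials $P_n$, and with rising factorials,
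$$\int_{-1}^1(1-x)^\gamma P_n(x)\,dx=2^{\gamma+1}\frac{(-\gamma)_n}{(\gamma+1)_{n+1}} .$$
Thus $\ell_n\sim Cn^{-13/2}$ with $C\ne0$. By Proposition 7, $k\delta_k$ has a finite positive limit. An arbitrarily small non-smooth perturbation of the previous example closes its gap.

## 6 Conclusion

Outside KL, moment matching is asymptotically optimal exactly when each new moment brings a vanishing relative improvement. When $f'(p)$ is analytic, a loss persists, governed by $1/(pf''(p))$ and by the position of the dominant singularities. With $m$ additional moments, the best possible guarantee is $\rho_m(w)^2$.

Our proofs require a density bounded away from zero on an interval. They leave open the case of densities with zeros, where $w$ may vanish or be unbounded, and the case of several variables.

## Appendix A. Proof of Proposition 7

Let $u,u'\in\{1,a,b\}$, so that $u'/u\in C^2$. For $l\ge1$, the polynomial $\pi_{n+l}^u$ is $u$-orthogonal to $\mathcal P_{l-1}\pi_n^{u'}$. Hence, uniformly in $n$,
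$$|\langle\pi_{n+l}^u,\pi_n^{u'}\rangle_{u'}|=|\langle\pi_{n+l}^u,(u'/u)\pi_n^{u'}\rangle_u|\le C\epsilon_{l-1}(u'/u)\le Cl^{-2}. \tag{16}$$
By Lemma 9(c), the Taylor coefficients of $S_{u'}/S_u$ obey the same bound. This function is therefore continuous on the closed disc, and its squared value at $1$ is $u'(1)/u(1)$.

We have
$$c_n^{u'}=\sum_{l\ge0}\langle\pi_{n+l}^u,\pi_n^{u'}\rangle_{u'}\,c_{n+l}^u .$$
If $c_n^u$ is asymptotic to a nonzero multiple of $n^{-\beta}$, then $c_{n+l}^u/c_n^u$ tends to $1$ for each $l$, and is bounded uniformly in $l$ for large $n$. Dominated convergence gives $c_n^{u'}\sim(S_{u'}/S_u)(1)\,c_n^u$.

Starting from $u\equiv1$, we obtain $c_n^a\sim C'n^{-\beta}$ with $C'\ne0$, and then $c_n^b\sim S(1)c_n^a$. Since $\beta>1/2$ by square summability,
$$\|e_k^b\|_b^2\sim w(1)\,(c_k^a)^2\,\frac{k}{2\beta-1}. \tag{17}$$

Next, expand $e_k^a-e_k^b=\Pi_k^be_k^a$ in the basis $(\pi_j^b)$:
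$$G_k^2=\sum_{i=1}^{k+1}\Big(\sum_{l\ge0}\langle\pi_{k+1+l}^a,\pi_{k+1-i}^b\rangle_b\,c_{k+1+l}^a\Big)^2 .$$
Divided by $c_k^a$, the inner sum tends to $\sum_{l\ge i}s_l$. By (16), it is also bounded by $C/i$. Dominated convergence and Parseval's identity give
$$\frac{G_k^2}{(c_k^a)^2}\to\sum_{i\ge1}\Big(\sum_{l\ge i}s_l\Big)^2=\int_{\mathbb T}\frac{|S(z)-S(1)|^2}{|z-1|^2}\,d\sigma . \tag{18}$$

For an outer function with $S(1)\neq0$, the formula of Richter and Sundberg (1991) states that the last integral equals
$$\int_{\mathbb T}\frac{|S|^2-|S(1)|^2-|S(1)|^2\ln\big(|S|^2/|S(1)|^2\big)}{|z-1|^2}\,d\sigma .$$
Since $|S|^2=w$ and $|z-1|^2=2(1-x)$, this is
$$\frac{w(1)}{2\pi}\int_{-1}^1\frac{\tilde w-1-\ln\tilde w}{(1-x)\sqrt{1-x^2}}\,dx .$$

Finally, Lemma 8 gives $\delta_k=G_k^2/(G_k^2+\|e_k^b\|_b^2)+o(1/k)$. Inserting (17) and (18) proves the proposition. ∎
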